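# The Spectrum of a Quadratic Objective Determines the Deterministic Cost of Optimization over Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to absolute constant factors, how many evaluations of a nonexpansive mapping $T$ a deterministic method needs, in the worst case, to minimize a given convex quadratic function over the fixed point set of $T$ in a real Hilbert space. Suppose that a bound on the norm of a solution is known, and let $\varepsilon\le\delta$ be small relative tolerances for the fixed point residual and the objective. The number of evaluations is of order $k\,(1+\ln\frac1{k\varepsilon\delta})$. Here $k$ is the largest integer $j\le1/(\varepsilon\delta)$ with $js_j\le1/\varepsilon$, and $s_1\le s_2\le\cdots$ are the normalized min-max values of the Hessian. The formula holds for each objective separately, in every finite or infinite dimension. It extends to objectives whose curvature is comparable to that of a quadratic, with constants depending on the comparison factor. This class includes the objectives of the general iterative scheme of Jung and Khongtham, and we show that this scheme can be far from optimal.

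**Index Terms**—Fixed point, nonexpansive mapping, optimization problem, oracle complexity, variational inequality

## I. INTRODUCTION

Throughout, $H\ne\{0\}$ is a real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. For $B:C\to H$, the set $VI(C,B)$ consists of the points $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. We call $B$ $\alpha$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$.

Let $A$ be bounded and self-adjoint with $A\ge\bar\gamma I$, $\bar\gamma>0$. Let $f$ be a contraction with constant $L_f$, let $u\in H$, and let $\mu,\gamma>0$. Following Xu [3] and Marino and Xu [4], Jung [2] studied the scheme

$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))TP_C(x_n-\lambda_nBx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nTP_C(y_n-\lambda_nBy_n).
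\end{aligned}\tag{1.1}
$$

Khongtham [1] extended it to a convergent sequence of nonexpansive mappings $T_n$. Under suitable control conditions, the iterates converge strongly to the minimizer of

$$
\varphi(x)=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\qquad \nabla h=\gamma f,\tag{1.2}
$$

over $\Omega=\bigcap_nF(T_n)\cap VI(C,B)$. The set $\Omega$ is itself the fixed point set of a nonexpansive mapping.

These theorems do not say how much work the minimization takes, or which property of $A$ controls that work. The hypothesis $A\ge\bar\gamma I$ suggests the condition number. We show that the answer is instead an effective dimension, read from the lower part of the spectrum.

Let $S$ be a bounded, self-adjoint, positive semidefinite operator and let $b\ge1$. We consider differentiable functions $\varphi:H\to\mathbb R$ such that, for all $x,y$,

$$
\tfrac12\langle Sy,y\rangle\le\varphi(x+y)-\varphi(x)-\langle\nabla\varphi(x),y\rangle\le\tfrac b2\langle Sy,y\rangle.\tag{1.3}
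$$

A convex quadratic satisfies this with $b=1$. If $\gamma L_f<1+\mu\bar\gamma$, then (1.2) satisfies it with

$$
S=(1-\gamma L_f)I+\mu A,\qquad b=\frac{1+\mu\bar\gamma+\gamma L_f}{1+\mu\bar\gamma-\gamma L_f}.\tag{1.4}
$$

Fix $D>0$, put $G=D\|S\|+\|\nabla\varphi(0)\|$, and assume $G>0$. A nonexpansive $T:H\to H$ is *admissible* if $\varphi$ attains its minimum over $F(T)$ at a point of norm at most $D$. An *$(\varepsilon,\delta)$-solution* is a point $x$ with

$$
\|x-Tx\|\le\varepsilon D,\qquad \varphi(x)\le\min_{F(T)}\varphi+\delta GD.
$$

A *method* knows $\varphi,S,b,D,\varepsilon,\delta$. It evaluates $T$ at finitely many points and then outputs a point. Each choice is an arbitrary deterministic function of the values already seen. Let $N(\varepsilon,\delta)$ be the least number of evaluations with which some method finds an $(\varepsilon,\delta)$-solution for every admissible $T$.

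The min-max values of $S$ are

$$
s_j=\inf_{\dim E=j}\ \max_{x\in E,\ \|x\|=1}\langle Sx,x\rangle,
$$

with $s_j=\infty$ for $j>\dim H$. Define

$$
k=\max\Big\{j\in\mathbb N:\ j\le\frac1{\varepsilon\delta},\quad js_j\le\frac G{\varepsilon D}\Big\}.\tag{1.5}
$$

Theorem 3.1 states that $N(\varepsilon,\delta)\asymp k(1+\ln\frac1{k\varepsilon\delta})$ for $\varepsilon\le\delta\le\delta_0$. The threshold $\delta_0$ and the implied constants depend only on $b$.

Without an objective, Halpern's iteration has residual $2D/(n+1)$ [5], which is optimal in high dimension [6]. In low dimension one can use cutting plane methods [11], [12]. For viscosity schemes, Sabach and Shtern [7] proved an $O(1/n)$ residual bound, and Firmino [8] obtained rates of metastability for quadratic optimization. Samadi and Yousefian [9] gave upper bounds at both levels of bilevel variational inequalities.

The closest complexity result known to us is that of Zhang, Chen, Xu and Zhang [10]. They use the same kind of one-sided tolerance for the objective. Their bounds are n.early optimal over classes of objectives, in high dimension, when the constraint is the set of minimizers of a convex function. We know of no earlier matching bounds for an individual objective over fixed point sets. There is a linear analogue of the role of the low spectrum in the conjugate gradient method [20].

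Our upper bound combines Tikhonov regularization with a center of gravity method [11], analyzed by a Gaussian change of measure as in [13]. The new point is that the costs of the weakly curved and the strongly curved directions add rather than multiply.

Our lower bound is a resisting oracle in the sense of [11]. It must resist for about $k(1+\ln\frac1{k\varepsilon\delta})$ evaluations in only $k$ dimensions, so it has to reuse directions. For this we combine an extension argument in the spirit of [14] with two ideas from discrepancy theory: Gaussian slab estimates [15] and the freezing of nearly violated constraints [16].

## II. PRELIMINARIES

We first record four known results.

**Lemma 2.1** (Kirszbraun; see [14]). *A nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping of $H$ into itself.*

**Lemma 2.2** (See [5]). *Let $T:H\to H$ be nonexpansive, $z\in F(T)$, and $x_{j+1}=\frac1{j+2}x_0+\frac{j+1}{j+2}Tx_j$. Then $\|x_j-z\|\le\|x_0-z\|$ and $\|x_j-Tx_j\|\le2\|x_0-z\|/(j+1)$.*

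**Lemma 2.3** (See [17], [18]).

*(i) If $Y$ has a log-concave density on a Euclidean space, then $\mathbb P(\langle a,Y-\mathbb EY\rangle\ge0)\ge\exp(-1)$ for every $a$.*

*(ii) If $\xi_1,\dots,\xi_n$ are centered and jointly Gaussian, then $\mathbb P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$.*

**Lemma 2.4** (See [19]). *Let $\varphi$ be convex and differentiable, and put $R(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. If $R(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$, then $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2LR(x,y)$. In particular, $\nabla\varphi$ is $L$-Lipschitz.*

The next lemma is the core of the upper bound.

**Lemma 2.5.** *Let $n$ be an integer, let $V\subset H$ be a subspace of dimension $d$ with $1\le d\le n$, and let $\theta,\rho\in(0,1]$. Put*

$$x^\perp=x-P_Vx,\qquad |x|_*=\max\{\theta\|x\|,\|x^\perp\|\}.$$

*Let $z$ be an unknown point with $\|z\|\le3$. Suppose that each query $x\in H$ returns a unit vector $a$ with*

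$$
\langle a,x-z\rangle\ge|x-z|_*/\sqrt n.\tag{2.1}
$$

*Then a deterministic procedure finds $x$ with $|x-z|_*\le\rho$ in at most $C_0n\ln(2/\rho)$ queries, where $C_0$ is absolute.*

**Proof.** Let $X$ be the set of points of norm at most $3$ that satisfy, in place of $z$, all the inequalities (2.1) obtained so far. It is convex and contains $z$. Let $\Delta(X)$ be its diameter in $|\cdot|_*$. Write $\mathbb B$ for the unit ball of $V$, and put

$$r=\rho\sqrt{d/n},\qquad \mathcal V(X)=\operatorname{vol}(P_VX+r\mathbb B).$$

We claim that if $\Delta:=\Delta(X)>\rho$, then a round of $m=2^{27}n$ queries replaces $X$ by a subset $X'$ with

$$
\Delta(X')\le\Delta/2\qquad\text{or}\qquad\mathcal V(X')\le\exp(-n)\mathcal V(X).\tag{2.2}
$$

This proves the lemma. Indeed, $\Delta(X)\le6$, and

$$
0\le\ln\frac{\mathcal V(X)}{\operatorname{vol}(r\mathbb B)}\le d\ln\frac4r\le n\ln\frac4\rho+n.
$$

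Hence $\Delta(X)\le\rho$ after $O(\ln(2/\rho))$ rounds, and we output any point of $X$.

To describe a round, fix $c\in X$ and put $\omega=\Delta/(128\sqrt n)$ and $\tau=\omega/32$. Let

$$Y=Y_0+c^\perp+\tau\xi,$$

where $Y_0$ is uniform on $P_VX+r\mathbb B$ and $\xi$ is an independent standard Gaussian on $V^\perp$. In infinite dimension, $\xi$ is understood through the jointly Gaussian variables $\langle a,\xi\rangle$. Only finitely many of them occur in each calculation.

For the queries $x_i$ and answers $a_i$ of this round, define

$$
\ell_i(y)=\max\{0,\,1+\langle a_i,y-x_i\rangle/\omega\},\qquad
Z_i=\mathbb E\exp\Big(-\sum_{j\le i}\ell_j(Y)\Big).
$$

Choose $x_{i+1}$ to be the mean of $Y$ under the weight $Z_i^{-1}\exp(-\sum_{j\le i}\ell_j(Y))$. This is a well-defined point of $c+V+\operatorname{span}\{a_1,\dots,a_i\}$, since the remaining components of $\xi$ are independent and centered.

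The weighted law is log-concave, so Lemma 2.3(i) gives

$$Z_{i+1}/Z_i\le1-\exp(-1)(1-\exp(-1))<\exp(-1/4).$$

Thus

$$Z_m\le\exp(-m/4).\tag{2.3}$$

Suppose that $\Delta(X')>\Delta/2$. A segment in $X'$ then contains $17$ points whose mutual $|\cdot|_*$-distances exceed $\Delta/32$. One of them, say $p_0$, has at most $m/16$ of the queries within distance $\Delta/64$. Put

$$X''=p_0+(X'-p_0)/128\subset X'.$$

Every $p\in X''$ is at distance at least $\Delta/128$ from all but at most $m/16$ queries. By (2.1), $\langle a_i,x_i-p\rangle$ is always nonnegative, and it is at least $\omega$ with at most $m/16$ exceptions. Therefore $\sum_i\ell_i(p)\le m/16$.

Let $r'=r/4096$, and let $\zeta$ be uniform on $r'\mathbb B$ and independent of $\xi$. For each unit vector $a$,

$$\mathbb E|\langle a,\zeta+\tau\xi\rangle|\le r'/\sqrt d+\tau\le\omega/16.$$

Consequently $\mathbb E\sum_i\ell_i(p+\zeta+\tau\xi)\le m/8$ for $p\in X''$.

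The vector $v=(p-c)^\perp/\tau$ satisfies $\|v\|^2\le2^{24}n$. Shifting $\xi$ by $v$ and applying Jensen's inequality, we obtain

$$
\begin{aligned}
&\mathbb E\exp\Big(-\sum_i\ell_i(P_Vp+\zeta+c^\perp+\tau\xi)\Big)\\
&\quad=\mathbb E\exp\Big(-\sum_i\ell_i(p+\zeta+\tau\xi)-\langle v,\xi\rangle-\tfrac12\|v\|^2\Big)
\ge\exp(-m/8-2^{23}n).
\end{aligned}\tag{2.4}
$$

Take a maximal subset of $P_VX''$ with mutual Euclidean distances greater than $2r'$, and let $M$ be its cardinality. The balls of radius $r'$ about its points are disjoint and lie in $P_VX+r\mathbb B$. The balls of radius $34r'$ cover $P_VX''+(r/128)\mathbb B$, a set of volume $128^{-d}\mathcal V(X')$. Hence

$$M\operatorname{vol}(r'\mathbb B)\ge4352^{-d}\mathcal V(X')\ge\exp(-9n)\mathcal V(X').$$

Restricting $Y_0$ to the disjoint balls and using (2.4) gives

$$Z_m\ge\frac{\mathcal V(X')}{\mathcal V(X)}\exp(-m/8-2^{23}n-9n).$$

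Together with (2.3) and $m=2^{27}n$, this proves (2.2). ∎

For the lower bound, let $E$ be a Euclidean space. For a pair $z=(x,g)\in E\times E$, put

$$Q(z)=\langle g,x\rangle-\|g\|^2.$$

**Lemma 2.6.** *Let $z_1,\dots,z_n$ satisfy $Q(z_i-z_j)\ge0$ for all $i,j$. Let $\mathcal L$ be a nonempty compact convex set of affine functions*

$$\ell(x,g)=\langle P,g\rangle+\langle R,x\rangle+s,$$

*each satisfying $\langle R,P+R\rangle+s\le0$ and $\ell(z_i)\le Q(z_i)$ for all $i$. Then for every $x\in E$ there is $g\in E$ such that $z=(x,g)$ satisfies*

$$Q(z-z_i)\ge0\quad(1\le i\le n),\qquad Q(z)\ge\ell(z)\quad(\ell\in\mathcal L).$$

**Proof.** For fixed $x$, each of the functions $Q(z-z_i)$ and $Q(z)-\ell(z)$ equals $-\|g\|^2$ plus an affine function of $g$. Their convex hull is compact, and their pointwise minimum attains its maximum. By the minimax theorem, it suffices to show that each convex combination is nonnegative for some $g$. Since $\mathcal L$ is convex, we may assume that the combination involves one $\ell$.

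Put $z_0=(P+2R,R)$. Expansion gives

$$Q(z)-\ell(z)=Q(z-z_0)+t,\qquad t=-\langle R,P+R\rangle-s\ge0.$$

In particular, $Q(z_i-z_0)\ge-t$. Let the weights be $\pi_0,\dots,\pi_n$, and let $\bar z=(\bar x,\bar g)=\sum_i\pi_iz_i$. The combination equals

$$
Q(z-\bar z)+\sum_{0\le i<j\le n}\pi_i\pi_jQ(z_i-z_j)+\pi_0t\ \ge\ Q(z-\bar z)+\pi_0^2t.
$$

This is nonnegative at $g=\bar g$. ∎

In the next lemma, the dimension does not depend on $J$.

**Lemma 2.7.** *Let $m,J$ be positive integers, $r>0$, $\sigma=1/(200m)$, and $\dim E\ge4m$. There is a rule for answering $Jm$ adaptively chosen queries $x_i\in E$ by vectors $g_i\in E$, and afterwards choosing $p\in E$ with $\|p\|\le r$, such that for all $i,j$*

$$
\begin{aligned}
\langle g_i-g_j,x_i-x_j\rangle&\ge\|g_i-g_j\|^2,\\
\langle g_i+\sigma p,x_i-p\rangle&\ge\|g_i+\sigma p\|^2+\Gamma,\qquad\Gamma=2^{-26J}r^2/m.
\end{aligned}\tag{2.5}
$$

**Proof.** For $z=(x,g)$ and $c\in E$, define

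$$
[z]=(\sigma\|x\|^2+\|g\|^2)^{1/2},\qquad v(z)=(1+2\sigma)g-\sigma x,\qquad\hat c=(c,-\sigma c).
$$

Then $\|v(z)\|\le2[z]$ and

$$Q(z-\hat c)=Q(z)-\langle c,v(z)\rangle-[\hat c]^2.\tag{2.6}$$

Say that $z$ has *margin* $t>0$ at $c$ if $Q(z-\hat c)\ge t^2+t[z-\hat c]$. It then has every smaller margin as well.

We answer the queries in $J$ blocks of length $m$, always preserving $Q(z_i-z_j)\ge0$ for the pairs $z_i=(x_i,g_i)$. Each block has a center and a scale $a$. The first center is $0$ and the first scale is $r/(16\sqrt m)$. After each block the scale is divided by $2\Lambda$, where $\Lambda=2^{12}$.

A pair produced $j\ge1$ blocks earlier is called *old*, of *age* $j$. We maintain the following property.

(∗) At the start of a block of scale $a$, every pair of age $j$ has margin $\Lambda^ja$ at the center.

Fix a block. By translating all pairs, we may assume that its center is $0$. During the block we move a point $c$, initially $0$. For an old pair $z_i$ of age $j$, put

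$$\xi_i=\frac{\langle c,v(z_i)\rangle}{\Lambda^ja[z_i]}.$$

After $l$ queries of the block, we shall have

$$\|c\|^2=64a^2l,\qquad|\xi_i|\le\tfrac14,\qquad\sum_i\xi_i^2\le\frac l{64},\tag{2.7}$$

and every pair $z$ of the current block will satisfy

$$Q(z)\ge\langle c,v(z)\rangle+2a^2+a[z].\tag{2.8}$$

Suppose that this holds for some $l<m$, and let $x$ be the next query.

*Choice of a direction.* Call an old pair *tight* if $|\xi_i|\ge1/8$. By (2.7), at most $m$ pairs are tight. Choose an $m$-dimensional subspace $E_0\subset E$ orthogonal to

- $x$ and $c$;
- $x_i$ and $v(z_i)$ for the pairs of the current block;
- $v(z_i)$ for the tight pairs.

There are at most $3m$ conditions, so this is possible.

Let $Y$ be a standard Gaussian vector in $E_0$. Consider the event that $|\langle Y,w\rangle|\le3j\|w\|$ whenever $w\in\{x_i,v(z_i)\}$ and $z_i$ has age $j$. By Lemma 2.3(ii), its probability is at least

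$$\prod_{j\ge1}\big(1-\exp(-9j^2/2)\big)^{2m}>0.9^m.$$

On the other hand,

$$\mathbb P(\|Y\|^2\le m/9)\le\exp(4m/9)\,\mathbb E\exp(-4\|Y\|^2)=\big(\tfrac13\exp(4/9)\big)^m<0.6^m.$$

So there is a unit vector $e\in E_0$ such that, for every old pair of age $j$,

$$|\langle e,w\rangle|\le9j\|w\|/\sqrt m\qquad(w\in\{x_i,v(z_i)\}).\tag{2.9}$$

Put $c'=c+8ae$. The resulting increments of the $\xi_i$ satisfy

$$|\xi_i'-\xi_i|\le\frac{144j}{\Lambda^j\sqrt m}\le\frac{2^{-j}}{8\sqrt m},$$

and they vanish for tight pairs. There are at most $m$ pairs of each age, so the squares of the increments sum to at most $1/64$. Choose the sign of $e$ so that $\sum_i\xi_i(\xi_i'-\xi_i)\le0$. Then (2.7) holds for $c'$ and $l+1$.

*Choice of the answer.* Let $\mathcal L$ consist of the affine functions with coefficients

$$
P=(1+2\sigma)c'+aw_1,\qquad R=-ae-\sigma c'+a\sqrt\sigma\,w_2,\qquad s=2a^2,
$$

where $\|w_1\|^2+\|w_2\|^2\le1$. At any pair $\tilde z=(\tilde x,\tilde g)$, their maximum is

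$$\langle c',v(\tilde z)\rangle+2a^2+a[\tilde z]-a\langle e,\tilde x\rangle.\tag{2.10}$$

We check the hypotheses of Lemma 2.6. Since $e\perp c$ and $\|c'\|\le8a\sqrt m$,

$$\langle e,P\rangle\ge7a,\qquad\|P\|\le10a\sqrt m,\qquad\|R+ae\|\le\frac a{8\sqrt m}.$$

Hence

$$\langle R,P+R\rangle+s\le\big(-7+\tfrac54+\tfrac{81}{64}+2\big)a^2<0.$$

For a pair $z_i$ of the current block, (2.10) is at most $Q(z_i)$ by (2.8) and orthogonality.

For an old pair of age $j$, put $t=\Lambda^ja$. By (2.9) and $\|x_i\|\le\sqrt{200m}\,[z_i]$, we have $a|\langle e,x_i\rangle|\le128ja[z_i]\le t[z_i]/8$. Thus (2.10) is at most

$$\tfrac14t[z_i]+2a^2+a[z_i]+\tfrac18t[z_i]\le t^2+t[z_i]\le Q(z_i).$$

Lemma 2.6 now supplies an answer $g$. Since $e\perp x$, the new pair satisfies (2.8) with $c'$. The earlier pairs of the block do too, because $e\perp v(z_i)$.

*End of the block.* The final $c$ becomes the next center. We have $[\hat c]^2=64\sigma(1+\sigma)ma^2\le(0.6a)^2$. By (2.6) and (2.8), a pair of this block satisfies

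$$Q(z-\hat c)\ge2a^2-[\hat c]^2-a[\hat c]+a[z-\hat c]\ge a^2+a[z-\hat c].$$

An old pair, with $t=\Lambda^ja$, satisfies

$$Q(z-\hat c)\ge t^2+\tfrac34t[z]-[\hat c]^2\ge(t/2)^2+(t/2)[z-\hat c].$$

This proves (∗) for the next scale $a/(2\Lambda)$.

Let $p$ be the center after block $J$, in the original coordinates. Summing the displacements $8a\sqrt m$ gives $\|p\|\le r$. Every pair has margin at least the last scale at $p$, and that scale exceeds $2^{-13J}r/\sqrt m$. This gives (2.5). ∎

## III. MAIN RESULT

**Theorem 3.1.** *For each $b\ge1$ there are positive constants $c_b,C_b,\delta_0$, depending only on $b$, with the following properties. Let $D>0$ and $0<\varepsilon\le\delta\le\delta_0$.*

*(i) If $\varphi$ satisfies (1.3), $G>0$, and $k$ is given by (1.5), then*

$$
c_b\,k\Big(1+\ln\frac1{k\varepsilon\delta}\Big)\le N(\varepsilon,\delta)\le C_b\,k\Big(1+\ln\frac1{k\varepsilon\delta}\Big).\tag{3.1}
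$$

*(ii) The upper bound needs no potential function. Let $\Psi:H\to H$ be a known $b\|S\|$-Lipschitz mapping with*

$$\langle\Psi x-\Psi y,x-y\rangle\ge\langle S(x-y),x-y\rangle\qquad(x,y\in H).$$

*Define $k$ using $G=D\|S\|+\|\Psi0\|>0$. Let $T:H\to H$ be nonexpansive with a fixed point of norm at most $D$. Within the number of evaluations on the right of (3.1), a deterministic method finds $x$ with $\|x\|\le4D$, $\|x-Tx\|\le\varepsilon D$, and*

$$\langle\Psi x,x-p\rangle\le\delta GD\qquad\text{for all }p\in F(T)\text{ with }\|p\|\le D.$$

**Proof.** By scaling, we may take $D=1$. We also take $\delta_0\le1/2$. Since $s_1\le G$, we have $1\le k\le\dim H$.

**Step 1. The upper bound.** It suffices to prove (ii). By (1.3) and Lemma 2.4, it applies to $\Psi=\nabla\varphi$, and $\varphi(x)-\varphi(p)\le\langle\nabla\varphi(x),x-p\rangle$.

Let $P$ be the projection onto the unit ball. Put $t=\varepsilon/(20b)$, $\eta=\delta/b$, and

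$$
Rx=t\Big(\frac{\Psi x}{bG}+x-Px+\eta x\Big),\qquad\Phi x=\tfrac12(x-Tx)+Rx.
$$

One evaluation of $\Phi$ costs one evaluation of $T$.

The mapping $R$ is $3t$-Lipschitz and $t\eta$-strongly monotone. Since $9t\le\eta$, it is $1$-inverse-strongly monotone. So is $(I-T)/2$. Hence

$$\langle\Phi x-\Phi y,x-y\rangle\ge\tfrac12\|\Phi x-\Phi y\|^2,\tag{3.2}$$

and $I-\Phi$ is nonexpansive.

Being strongly monotone and Lipschitz, $\Phi$ has a unique zero $z$. Let $p\in F(T)$ with $\|p\|\le1$, so that $\|\Psi p\|\le bG$. If $\|z\|>1$, monotonicity gives

$$0=t^{-1}\langle\Phi z,z-p\rangle\ge-(\|z\|+1)+(\|z\|-1)^2.$$

Therefore $\|z\|\le3$.

Put $\theta=\sqrt{k\varepsilon\delta}\le1$, so that $t\eta=\theta^2/(20b^2k)$. We choose a subspace $V$ as follows.

- If $k=\lfloor1/(\varepsilon\delta)\rfloor$, then $\theta^2\ge1/2$, and $V$ may be any line.
- Otherwise $s_{k+1}>G/((k+1)\varepsilon)\ge G/(2k\varepsilon)$. The spectral subspace of $S$ for $[0,G/(2k\varepsilon))$ then has dimension at most $k$. Let $V$ be this subspace, or any line if it is zero. In this case $\langle Sx,x\rangle\ge G\|x^\perp\|^2/(2k\varepsilon)$.

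In both cases, with the norm of Lemma 2.5,

$$\langle\Phi x,x-z\rangle\ge\frac{|x-z|_*^2}{40b^2k}.$$

Multiply this by (3.2) with $y=z$. It follows that $a=\Phi x/\|\Phi x\|$ satisfies (2.1) with $n=\lceil80b^2k\rceil$. If $\Phi x=0$, then $x=z$ and any unit vector will do.

Lemma 2.5 with $\rho=\theta^3$ finds $x_0$ with $\|x_0-z\|\le\theta^2$ in $O(n\ln(2/\theta))$ evaluations. Apply $4n$ steps of Lemma 2.2 to $I-\Phi$, starting at $x_0$. The resulting point satisfies

$$\|x\|\le4,\qquad\|\Phi x\|\le\frac{\theta^2}{2n}\le\frac{t\eta}8.$$

Since $\|Rx\|\le t(4+3+4\eta)\le9t$, we obtain $\|x-Tx\|\le20t\le\varepsilon$.

For $p\in F(T)$ with $\|p\|\le1$, both $\langle x-Tx,x-p\rangle$ and $\langle x-Px,x-p\rangle$ are nonnegative. Also $\langle x,x-p\rangle\ge-1/4$. Thus

$$\frac t{bG}\langle\Psi x,x-p\rangle\le5\|\Phi x\|+\frac{t\eta}4\le t\eta.$$

This proves (ii).

**Step 2. The lower bound for bounded $k$.** From now on, we treat the output of a method as one additional query. Put

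$$m=\lfloor2^{-37}b^{-3}k\rfloor.$$

Suppose that $m=0$. Identify a unit segment $K$ starting at the origin with $[0,1]$. For $p\in K$, let $T_p$ first project onto $K$ and then move toward $p$ by $2\varepsilon$, stopping at $p$ if it is closer. This mapping is nonexpansive and $F(T_p)=\{p\}$.

If $|P_Kq-p|\ge2\varepsilon$, then $\|q-T_pq\|\ge2\varepsilon$, and $T_pq$ reveals only the side of $P_Kq$ on which $p$ lies. Answer each query so as to retain the larger part of the interval of possible values of $p$. After $N+1$ queries, the midpoint of this interval is at distance at least $2^{-N-2}$ from every projected query. The method therefore fails if $2^{-N-2}\ge2\varepsilon$.

Hence $N(\varepsilon,\delta)>\log_2(1/(8\varepsilon))$. Since $k<2^{37}b^3$ and $\varepsilon\le\delta$, this proves the lower bound in this case.

**Step 3. Preparation for large $k$.** Suppose that $m\ge1$, and put

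$$J=1+\Big\lfloor\frac1{156}\log_2\frac1{k\varepsilon\delta}\Big\rfloor.$$

It suffices to defeat every method that makes fewer than $Jm$ evaluations. We use Lemma 2.7, adding dummy queries if necessary. Its constant satisfies

$$\Gamma\ge2^{11}b^3r^2(k\varepsilon\delta)^{1/6}/k.\tag{3.3}$$

We shall fix a compact convex subset $K$ of the unit ball. For a query $q_i$, we put $w_i=P_Kq_i$, choose a vector $M_i$, and answer $P_K(w_i-M_i/2)$. At the end, we choose $w_*\in K$ and put $M_*=0$.

Let $\Delta$ denote the difference between any two of these data, including the starred one. We shall ensure that

$$\|\Delta M\|^2\le4\langle\Delta M,\Delta w\rangle.\tag{3.4}$$

This says that $w\mapsto w-M/2$ is nonexpansive on the data. Extend it to $\widetilde T$ by Lemma 2.1, and put $T=P_K\widetilde TP_K$. Then $T$ agrees with all our answers, and $w_*\in F(T)\subset K$. In particular, $T$ is admissible.

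If the output $q$ satisfies $\|q-Tq\|\le\varepsilon$, then $w=P_Kq$ is one of the $w_i$. Since $Tq=Tw\in K$, it satisfies

$$\|q-w\|\le\varepsilon,\qquad\|w-Tw\|\le\varepsilon.\tag{3.5}$$

**Step 4. The case $k\varepsilon\le\delta$.** Let $K$ be the unit ball of a subspace $E$ of dimension $4m$. Apply Lemma 2.7 with $r=1$ and $x_i=w_i$. Put $M_i=g_i+\sigma x_i$, $w_*=x_*=p$, and $g_*=-\sigma p$.

We have $\|\Delta M\|^2\le(1+\sigma)(\|\Delta g\|^2+\sigma\|\Delta x\|^2)$. Thus (2.5) gives both (3.4) and

$$\|Tw_i-p\|^2\le\|w_i-p\|^2-\Gamma.$$

Since $K$ has diameter $2$, it follows that $\|w_i-Tw_i\|\ge\Gamma/4$. But $(k\varepsilon\delta)^{1/6}\ge(k\varepsilon\delta)^{1/2}\ge k\varepsilon$, so (3.3) gives $\Gamma/4>\varepsilon$. Hence (3.5) fails.

**Step 5. The case $k\varepsilon>\delta$.** Here our answers will exclude approximate fixed points below a level surface of $\varphi$. We shall then insert a fixed point below that surface.

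First choose a unit vector $e$ such that, with $o=e/2$,

$$\nu:=\langle\nabla\varphi(o),e\rangle\ge\langle\nabla\varphi(0),e\rangle+\tfrac12\langle Se,e\rangle\ge G/4.$$

If $\|\nabla\varphi(0)\|\ge G/4$, take the direction of $\nabla\varphi(0)$. Otherwise $\|S\|>3G/4$, and we take $e$ with $\langle Se,e\rangle\ge G/2$ and $\langle\nabla\varphi(0),e\rangle\ge0$.

Since $s_k\le G/(k\varepsilon)$ and $4m\le k-2$, there is a $4m$-dimensional subspace $E$, orthogonal to $e$ and $\nabla\varphi(o)$, on which $\langle Sx,x\rangle\le2G\|x\|^2/(k\varepsilon)$. Define

$$\psi(x)=\frac{\varphi(o+x)-\varphi(o)}\nu\qquad(x\in E).$$

This function is convex, with $\psi(0)=0$ and $\nabla\psi(0)=0$. By Lemma 2.4, its gradient is Lipschitz with constant $L=\min\{4b,\,8b/(k\varepsilon)\}$. Put

$$
r^2=\frac{\min\{1,k\varepsilon\delta^{2/3}\}}{32b^2},\qquad
K=\{o+x+te:\ x\in E,\ \|x\|\le r,\ |t|\le\tfrac14\}.
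$$

As $k\varepsilon>\delta$, we have $r^2\ge(k\varepsilon\delta)^{5/6}/(32b^2)$. By (3.3) and the choice of $m$,

$$\Gamma\ge64b\varepsilon\delta,\qquad4\varepsilon L\le\sigma/2.\tag{3.6}$$

For $x\in E$ with $\|x\|\le r$, we also have

$$
\|\nabla\psi(x)\|\le1,\qquad0\le\psi(x)\le\frac{\delta^{2/3}}{8b},\qquad
|\langle\nabla\varphi(o+x),e\rangle-\nu|\le\nu\delta^{1/3}.\tag{3.7}
$$

The last estimate follows from Lemma 2.4, which gives $\|\nabla\varphi(o+x)-\nabla\varphi(o)\|^2\le2bG\nu\psi(x)\le\nu^2\delta^{2/3}$.

For $w=o+x+te\in K$, define its depth by $d(w)=-\psi(x)-t$. Then $\nabla d(w)=-\nabla\psi(x)-e$ has norm at most $\sqrt2$.

Given $w_i=o+x_i+t_ie$, submit $x_i$ to Lemma 2.7 and put

$$
\eta_i=\min\{4\varepsilon,\max\{0,d(w_i)\}\},\qquad U_i=\eta_i\nabla d(w_i),\qquad M_i=g_i+\sigma x_i+U_i.
$$

At the end, let

$$w_*=o+p-(\psi(p)+16b\delta)e.$$

This point has depth $16b\delta$, and it lies in $K$ if $\delta_0$ is small. Assign to it $x_*=p$, $g_*=-\sigma p$, $\eta_*=0$ and $U_*=0$.

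We verify (3.4). Order two data so that $\eta\ge\eta'$, with the starred one second if it occurs. Then

$$\Delta U=(\eta-\eta')\nabla d(w)+\eta'(\nabla d(w)-\nabla d(w')).$$

The Lipschitz bound for $\nabla\psi$ gives

$$
\begin{aligned}
\langle\Delta U,\Delta w\rangle&\ge\Delta\eta\,\Delta d-4\varepsilon L\|\Delta x\|^2,\\
\|\Delta U\|&\le\sqrt2\,|\Delta\eta|+4\varepsilon L\|\Delta x\|.
\end{aligned}
$$

For two queries, $\Delta\eta\,\Delta d\ge(\Delta\eta)^2$. For a query and $w_*$, we have $\Delta\eta\,\Delta d\ge(\Delta\eta)^2-64b\varepsilon\delta$, and the term $\Gamma$ in (2.5) covers this loss. Thus, by (3.6), in both cases

$$
\begin{aligned}
\langle\Delta M,\Delta w\rangle&\ge\|\Delta g\|^2+(\Delta\eta)^2+\tfrac\sigma2\|\Delta x\|^2,\\
\|\Delta M\|&\le\|\Delta g\|+\sqrt2\,|\Delta\eta|+\tfrac{3\sigma}2\|\Delta x\|.
\end{aligned}
$$

The Cauchy–Schwarz inequality yields (3.4), since $1+2+9\sigma/2\le4$.

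Now suppose that the output $q$ has residual at most $\varepsilon$. Write $w=P_Kq=o+x+te$, and let $\eta$ be the value assigned to it. If $\eta>0$, then $t<0$ and $t+\eta/2\le1/4$. So the $e$-component of $Tw-w$ is always exactly $\eta/2$.

By (3.5), $\eta\le2\varepsilon$, and hence $d(w)\le2\varepsilon\le2\delta$. Convexity and (3.7) give

$$
\frac{\varphi(w)-\varphi(o)}\nu\ge\psi(x)-(\psi(x)+2\delta)(1+\delta^{1/3})\ge-5\delta.
$$

On the other hand, (1.3), (3.7) and $\|S\|\le4\nu$ give

$$
\begin{aligned}
\frac{\varphi(w_*)-\varphi(o)}\nu
&\le\psi(p)-(\psi(p)+16b\delta)(1-\delta^{1/3})+2b(\psi(p)+16b\delta)^2\\
&\le-16b\delta+\delta/8+O_b(\delta^{4/3})\le-(16b-1)\delta,
\end{aligned}
$$

provided that $\delta_0$ is small in terms of $b$.

Finally, $\|\nabla\varphi(w)\|\le bG$, so (3.5) implies $\varphi(q)\ge\varphi(w)-bG\delta$. Therefore

$$\varphi(q)-\varphi(w_*)\ge(16b-6)\nu\delta-bG\delta\ge\big(3b-\tfrac32\big)G\delta>G\delta.$$

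Since $w_*\in F(T)$, the output is not an $(\varepsilon,\delta)$-solution. Hence $N(\varepsilon,\delta)\ge Jm$, which proves (3.1). ∎

We now write $N(\varepsilon)=N(\varepsilon,\varepsilon)$ and draw some consequences.

**Corollary 3.2.** *Let $0<\varepsilon\le\delta_0$.*

*(i) Let $H$ be infinite-dimensional and $\kappa\ge1$. Among the objectives $\frac12\langle Sx,x\rangle$ with $S$ strongly positive of condition number at most $\kappa$, the largest value of $N(\varepsilon)$ is of order*

$$\frac\kappa\varepsilon\ln\Big(1+\frac1{\kappa\varepsilon}\Big).$$

*(ii) Fix $\varphi$ and $D$ as in Theorem 3.1(i). If $\dim H=\infty$, let $s_\infty=\lim_js_j$, the bottom of the essential spectrum of $S$. For all sufficiently small $\varepsilon$, with constants depending only on $b$,*

$$
N(\varepsilon)\asymp
\begin{cases}
d\ln(1/\varepsilon),&\dim H=d<\infty,\\[2pt]
\dfrac G{Ds_\infty}\,\varepsilon^{-1}\ln(1/\varepsilon),&\dim H=\infty,\ s_\infty>0,\\[6pt]
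\varepsilon^{-2},&\dim H=\infty,\ s_\infty=0.
\end{cases}
$$

**Proof.** In (i), $k\le\lfloor\min\{\kappa/\varepsilon,\varepsilon^{-2}\}\rfloor$. Equality holds when $\|S\|/\kappa$ is an eigenvalue of infinite multiplicity. The expression in (3.1) increases with $k$ on $[1,\varepsilon^{-2}]$, and (i) follows.

In (ii), as $\varepsilon\to0$, we have respectively $k=d$, $k\sim G/(\varepsilon Ds_\infty)$ and $k=\lfloor\varepsilon^{-2}\rfloor$. ∎

The dimension and the condition number together do not determine the cost. Take $d=\lceil\varepsilon^{-2}\rceil$ and $\varphi(x)=\frac12\langle Sx,x\rangle$ on $\mathbb R^d$.

- If $s_j=(j/d)^2$, the growth pattern of a discrete Laplacian on a path, then $N(\varepsilon)\asymp\varepsilon^{-5/3}\ln(1/\varepsilon)$.
- If $s_1=\dots=s_{d-1}=d^{-2}$ and $s_d=1$, the condition number is the same, but $N(\varepsilon)\asymp\varepsilon^{-2}$.

The method also gives strong convergence for the problem of [1].

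**Corollary 3.3.** *Let $B:C\to H$ be $\alpha$-inverse-strongly monotone and $0<\lambda<2\alpha$. Let nonexpansive mappings $T_n:C\to C$ converge pointwise to $T$, with $F(T)=\bigcap_nF(T_n)$ and $\Omega\ne\emptyset$. Let $A$ and $f$ be as in Section I, defined on $H$, with $\gamma L_f<1+\mu\bar\gamma$. Put*

$$\Psi x=x+\mu Ax-\gamma f(x)-u,$$

*and suppose that the unique point $x^*\in VI(\Omega,\Psi)$ has $\|x^*\|\le D$. Apply Theorem 3.1(ii), with (1.4) and $\varepsilon=\delta=\varepsilon_n\to0$, to $W_n=T_nP_C(I-\lambda B)P_C$. Then the outputs $x_n$ converge strongly to $x^*$.*

**Proof.** The mapping $V=P_C(I-\lambda B)P_C$ is averaged, and $F(V)=VI(C,B)$. Put $W=TV$. If $Wx=x$, then $\|x-x^*\|\le\|Vx-x^*\|$, which forces $Vx=x$. Thus $F(W)=\Omega\subset F(W_n)$.

By Theorem 3.1(ii), the sequence $\{x_n\}$ is bounded, $\|x_n-W_nx_n\|\to0$, and $\limsup\langle\Psi x_n,x_n-x^*\rangle\le0$.

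Let $q$ be a weak cluster point. Since $W_nq\to Wq$, we have $\|x_n-Wq\|\le\|x_n-q\|+o(1)$. Opial's condition gives $Wq=q$, so $q\in\Omega$. Hence $\liminf\langle\Psi x^*,x_n-x^*\rangle\ge0$. Strong monotonicity of $\Psi$ now gives $x_n\to x^*$. ∎

Finally, one small eigenvalue can slow down (1.1), whatever parameters are used.

**Proposition 3.4.** *Let $e_1,e_2\in H$ be orthonormal, $D=1$, $0<\varepsilon\le\delta_0$, and $1\le\kappa\le1/(256\varepsilon)$. Let $Se_1=e_1/\kappa$, let $S=I$ on $e_1^\perp$, and put $\varphi(x)=\frac12\langle Sx,x\rangle$. Then*

$$N(\varepsilon)=O\big(\min\{\dim H,\varepsilon^{-1}\}\ln(1/\varepsilon)\big).$$

*Consider (1.1) started at $0$, with $C=H$, $B=0$, $f=0$, $u=0$ and $I+\mu A=2\kappa S$. There is an admissible $T$ for which it needs at least $\kappa/(16\varepsilon)$ evaluations to reach an $(\varepsilon,\varepsilon)$-solution, for all choices of $\alpha_n,\beta_n\in[0,1]$.*

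**Proof.** Here $G=1$ and $k\le\min\{\dim H,1/\varepsilon\}$, which gives the first assertion.

Let $K=\{x:\langle x,e_1/\kappa+e_2\rangle\ge1/2\}$. Let $T$ move $x$ toward $P_Kx$ by $\min\{2\varepsilon,\operatorname{dist}(x,K)\}$. This is the proximal mapping of $2\varepsilon\operatorname{dist}(\cdot,K)$, so it is nonexpansive and $F(T)=K$. The minimizer of $\varphi$ on $K$ is $x^*=a(e_1+e_2)$, where $a=\kappa/(2\kappa+2)\in[1/4,1/2]$.

An $(\varepsilon,\varepsilon)$-solution $x$ lies within $\varepsilon$ of $K$, so $\langle Sx^*,x-x^*\rangle\ge-\varepsilon$. Expanding $\varphi$ at $x^*$ gives

$$(\langle x,e_1\rangle-a)^2\le4\kappa\varepsilon\le1/64.$$

Hence $\langle x,e_1\rangle\ge1/8$.

An application of $T$ changes this coordinate by at most $2\varepsilon/\kappa$. The operator $I-\alpha_n(I+\mu A)$ multiplies it by $1-2\alpha_n\in[-1,1]$. So at least $\kappa/(16\varepsilon)$ evaluations are needed. ∎

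In the plane, with $\kappa=1/(256\varepsilon)$, the scheme thus needs at least a constant times $\varepsilon^{-2}$ evaluations, whereas $O(\ln(1/\varepsilon))$ suffice.

## IV. CONCLUSION

For every objective satisfying (1.3), and for small tolerances $\varepsilon\le\delta$, the deterministic cost of optimization over the fixed point set of a nonexpansive mapping is determined by the effective dimension (1.5), up to constants depending only on $b$. For quadratic objectives the constants are absolute. In infinite dimension, the asymptotic cost is governed by the bottom of the essential spectrum rather than by the strong positivity constant.

We count only evaluations of the mapping. The method requires the computation of centers of gravity, and its constants are far too large for practical use. We do not treat randomized methods or the range $\delta<\varepsilon$.
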